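# COUNTING MEMORY-REPAIR TRACES WITH ONE POLYNOMIAL IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many deletions from an agent's memory lead to the same execution. The main theorem of the WITREPAIR paper describes these classes of deletions for a deterministic agent with read-only memory and deletion-stable top-$q$ retrieval. It shows that at most $T$ reads and at most $k$ deletions give at most $\binom{qT+k}{k}$ traces. It also shows that some agent attains this number when the store has at least $qT+k$ records, all deletable. We give a simpler proof of the full theorem. We count the $k$-subsets of an $N$-element set class by class, observe that the result is a polynomial identity in $N$, and set $N=qT+k$. The binomial coefficient becomes a sum of positive integers, one for each trace. This replaces the original membership-test tree, its two-parameter recurrence, and the separate count used for tightness. It also shows exactly when the bound is attained.

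## 1 INTRODUCTION

An agent with persistent memory can fail because of a record stored long ago. Deleting that record lets another one into the retrieved context, and the replacement may change every later query. To certify that a repair is as small as possible, one must account for the executions of all smaller deletions. The cost of certification thus depends on a counting question: *how many different executions can at most $k$ deletions produce?*

The WITREPAIR paper (Anonymous, 2026) answers this question in its Theorem 3, for deterministic agents with read-only memory and deletion-stable top-$q$ retrieval. The deletions that produce a given trace are those that remove everything it skipped and keep everything it returned. With at most $T$ reads, there are at most $\binom{qT+k}{k}$ such classes. The proof of this count rebuilds the agent as an adaptive tree of single-record tests and bounds the leaves by a recurrence. Tightness is reduced to a separate enumeration for one read.

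We show that the description of the classes already forces the count. Once it is known, the order of the reads and the agent's adaptivity play no further part. It suffices that each small deletion lies in exactly one class and that each class requires at most $qT$ records to be kept.

In this model, a single identity then gives three conclusions. First, its terms are positive integers, which proves the bound. Second, its terms all equal one when every trace returns $qT$ distinct deletable records, which gives both tightness and the exact single-read count. Third, it yields a necessary and sufficient condition for equality, which the original paper does not give. Counting subsets of a fixed size by class is an established technique, credited in Section 6. The only algebraic fact we need is that polynomials agreeing at infinitely many points are equal.

## 2 PROBLEM FORMULATION

We use the model of Anonymous (2026).

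**Deletions and reads.** The store $M$ has $n$ records, and a deletion is a subset $R$ of an actionable set $A\subseteq M$. It stays fixed throughout an execution. Fix a width $q\ge1$. A read uses a ranking of all of $M$ and returns, in order, the first $q$ records outside $R$. If fewer than $q$ survive, it returns them all. Deletion thus never reorders the survivors, which is the meaning of deletion stability.

**Deterministic execution.** The agent and its environment start in a fixed state and are affected by $R$ only through reads. The lists returned so far therefore determine whether execution stops and, if it continues, the next ranking. Executions are finite. We identify a *trace* $\tau$ with its sequence of returned lists $S_1,S_2,\ldots$, since these determine all queries, actions, tool outputs, and the final success or failure label. A *repair* is a deletion whose trace succeeds.

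**Trace classes.** Let $D_t$ consist of the records outside $S_t$ that are ranked above its last entry at read $t$. If that read returns fewer than $q$ records, put $D_t=M\setminus S_t$ instead. Treating lists as sets where needed, write

$$D_\tau=\bigcup_t D_t,\qquad S_\tau=\bigcup_t S_t,\qquad d_\tau=|D_\tau|,\qquad s_\tau=|S_\tau\cap A|.$$

The *class* $\mathcal C_\tau$ is the family of deletions that produce $\tau$. The trace is *reachable* if its class is nonempty. For $k\ge0$, let $\mathcal T_k$ be the set of traces produced by deletions of size at most $k$.

The original theorem assumes that reads return exactly $q$ records. Our convention for shorter lists expresses the exact-match fallback in Appendix A.5 of that paper, so both cases can be treated together.

## 3 COUNTING BY CLASS

### 3.1 THE POOL SIZE AT WHICH THE BOUND IS IMMEDIATE

A class consists of all sets between $D_\tau$ and $A\setminus S_\tau$ (Theorem 1). Suppose that there are at most $T$ reads and that $|A|$ happens to equal $qT+k$. For $\tau\in\mathcal T_k$, the lower endpoint has at most $k$ elements and the upper endpoint has at least $k$. Each such class therefore contains a $k$-subset of $A$. The classes are disjoint, so there are at most $\binom{qT+k}{k}$ of them.

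For a general pool, we add dummy elements that the agent never sees. The number of $k$-subsets assigned to each class is then a polynomial in the enlarged pool size $N$. An identity among these polynomials can be evaluated at $N=qT+k$, even when the real pool is much larger.

### 3.2 AN EXAMPLE

Take $q=1$, $T=k=2$, $A=M$, and $n\ge3$. Let the agent use the ranking $u_1,\ldots,u_n$ twice. Its three traces in $\mathcal T_2$ return $u_1$ twice, $u_2$ twice, or $u_3$ twice. Sorting the deleted pairs by trace gives

$$\binom N2=\binom{N-1}{2}+(N-2)+1.$$

At $N=qT+k=4$ this reads $6=3+2+1$. Every trace contributes at least one to the total of six, whatever the size of the store.

## 4 THEORY

All statements concern the model of Section 2, and Appendix A proves them in full. Theorems 1 and 2 together contain Theorem 3 of Anonymous (2026).

**Theorem 1** (Classes and minimum representatives)**.** *Every reachable trace $\tau$ satisfies*

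$$\mathcal C_\tau=\{R\subseteq A:\ D_\tau\subseteq R,\ R\cap S_\tau=\varnothing\}.\tag{1}$$

*The set $D_\tau$ is the unique minimum member of this class, both by inclusion and by size. In particular, a minimum-size repair with trace $\tau$ equals $D_\tau$.*

The case of one read gives Theorem 1 of the original paper.

**Theorem 2** (Class identity and tight bound)**.** *Let $T,k\ge0$, and suppose that every trace in $\mathcal T_k$ has at most $T$ reads. Then*

$$\binom{qT+k}{k}=\sum_{\tau\in\mathcal T_k}\binom{(qT-s_\tau)+(k-d_\tau)}{k-d_\tau}\ \ge\ |\mathcal T_k|.\tag{2}$$

*The inequality is an equality if and only if every $\tau\in\mathcal T_k$ has $s_\tau=qT$ or $d_\tau=k$. Whenever $A=M$ and $n\ge qT+k$, some deterministic agent attains equality, with exactly $q$ records returned at every read of every trace in $\mathcal T_k$.*

For an agent that makes exactly one read, the conditions $A=M$ and $n\ge q+k$ force $s_\tau=q$ throughout $\mathcal T_k$. Theorem 2 then gives

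$$|\mathcal T_j|=\binom{q+j}{j}\qquad(0\le j\le k).\tag{3}$$

Taking differences shows that exactly $\binom{q+d-1}{d}$ single-read classes have a minimum representative of size $d$, for each $d\le k$.

**Proposition 1** (Search and certificate costs)**.** *Fix the agent's retrieval behavior. Suppose that traces may be labeled arbitrarily, and that labels are available only from an oracle returning the trace and label of a queried deletion.*

*(a) The optimal deterministic worst-case number of queries needed to find a minimum repair of size at most $k$, or to report that there is none, is $|\mathcal T_k|$. Querying minimum representatives in order of size achieves it.*

*(b) A repair of size $k\ge1$ is minimum if and only if every trace in $\mathcal T_{k-1}$ fails. Certifying a minimum repair of this size takes exactly $1+|\mathcal T_{k-1}|$ labels.*

Substituting Eq. 3 recovers Theorem 2 and Proposition 1 of the original paper.

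## 5 COMPARISON OF THE PROOFS

Table 1 lists the steps of the two proofs. The class description is nearly immediate from the model, and we keep the original reasoning for it. The simplification is in the bound and its tightness.

Table 1: **Steps in the proof of the main theorem.**

| Step | Anonymous (2026), Appendix A | This paper |
|---|---|---|
| Describe the classes | Compare executions read by read | Same |
| Represent the agent | Build an adaptive test tree, reusing answers for repeated records | Not needed |
| Bound the count | Define an extremal leaf count and solve its two-parameter recurrence by induction | Count $k$-subsets and set $N=qT+k$ |
| Count single-read classes | Enumerate by representative size and sum | Every term of Eq. 2 is one |
| Verify the extremal agent | Reduce to a single read of width $qT$ | Every term of Eq. 2 is one |

**The count needs no tree.** A folklore alternative to the recurrence pads each root-to-leaf answer string to a word with $qT$ zeros and $k$ ones. That argument still requires the sequential tests, together with a check that distinct leaves give distinct words.

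Our count uses only a partition into intervals, so it also applies where no test tree exists. A standard example partitions the subsets of $\{1,2,3\}$ into $\{\varnothing\}$, $\{\{1,2,3\}\}$, and the three intervals

$$\{\{1\},\{1,3\}\},\qquad\{\{2\},\{1,2\}\},\qquad\{\{3\},\{2,3\}\}.\tag{4}$$

Membership of each element varies within some part, so no element can be the first test.

**Coverage is essential.** The intervals in Eq. 4 are disjoint, and each requires one element and forbids one. There are three of them, although $\binom{1+1}{1}=2$. Disjointness alone therefore cannot give the bound. These intervals miss the empty set, whereas trace classes cover every deletion. The dummy elements let a single count of $k$-subsets use this coverage at all sizes up to $k$.

## 6 RELATED WORK

**Memory repair.** The model, the class description, the binomial bound, and the idea of attaining it with $qT$ distinct returned records are due to Anonymous (2026). So are the search and adversary arguments behind Proposition 1, which we include for completeness. We know of no other proof written for that paper's main theorem. The recurrence it uses is the one familiar from the Ramsey bound of Erdős & Szekeres (1935).

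**Counting subsets by outcome.** Clarkson (1993) bounds the number of local minima at a given level of an arrangement by classifying subsets of constraints according to their optimum. Gärtner & Welzl (2001) develop related counts for LP-type problems. Brise & Gärtner (2009) show that partitions of the Boolean cube into intervals correspond to nondegenerate violator spaces, an abstraction of those problems. Our double count is an instance of this method, and we claim no priority for the underlying inequality on interval partitions. Our contribution is the proof for retrieval traces, in which one substitution handles all classes even when they retain different numbers of records.

**Subcube partitions and set pairs.** Partitions into intervals, also called subcube partitions, are more general than decision trees (Kothari et al., 2015). A calculation close to ours is Lemma 2.48 of Filmus et al. (2023). It counts the points of each weight covered by a partition into subcubes of equal dimension and uses the resulting triangular system. We use one weight and vary the dimension of the cube. Disjoint intervals without a covering condition correspond to weakly cross-intersecting set pairs, which are known to exceed the binomial bound (Király et al., 2012).

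## 7 CONCLUSION

For deterministic agents with read-only memory and deletion-stable retrieval, the tight trace bound follows from the shape of the trace classes. One polynomial identity gives the bound, its equality cases, and the exact single-read count.

## AI USE STATEMENT

The proofs and text of this paper were produced by an AI model.

## A PROOFS

### A.1 CLASSES AND MINIMUM REPRESENTATIVES

**Proof of Theorem 1.** Under the ranking used at read $t$ of $\tau$, a deletion $R$ returns $S_t$ exactly when $D_t\subseteq R$ and $R\cap S_t=\varnothing$. An execution that agrees with $\tau$ before read $t$ uses that same ranking. Hence $R$ produces $\tau$ exactly when these conditions hold for every $t$, which is Eq. 1.

Since the class is nonempty, Eq. 1 gives $D_\tau\subseteq A\setminus S_\tau$. Thus $D_\tau$ belongs to the class and is contained in every member. All members have the same label, so a minimum repair in the class must equal $D_\tau$. □

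### A.2 THE IDENTITY AND TIGHTNESS

**Proof of Theorem 2.** For any integer $N\ge|A|$, extend $A$ by dummy elements to a set $U$ of size $N$. Assign to each $k$-subset $X\subseteq U$ the trace of $X\cap A$, which lies in $\mathcal T_k$. By Eq. 1, this trace is $\tau$ exactly when $X$ contains $D_\tau$ and avoids $S_\tau\cap A$. These are disjoint subsets of $A$, of sizes $d_\tau\le k$ and $s_\tau\le qT$. Therefore

$$\binom Nk=\sum_{\tau\in\mathcal T_k}\binom{N-s_\tau-d_\tau}{k-d_\tau}.\tag{5}$$

The set $\mathcal T_k$ and the numbers $s_\tau,d_\tau$ do not depend on $N$. Since $\binom xj=x(x-1)\cdots(x-j+1)/j!$ for all integers $x,j\ge0$, the two sides of Eq. 5 are polynomials in $N$ that agree at every integer $N\ge|A|$. They are therefore the same polynomial.

Setting $N=qT+k$ gives the identity in Eq. 2. Each term has the form $\binom{a+b}{b}$ with $a=qT-s_\tau\ge0$ and $b=k-d_\tau\ge0$. Such a term is at least one, and it equals one exactly when $a=0$ or $b=0$. This proves the bound and the equality criterion.

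For tightness, let $A=M$ and $n\ge qT+k$. Take an agent that makes $T$ reads and always ranks the records it has not yet received ahead of those it has, using a fixed order within each group. If $|R|\le k$, then before read $t\le T$ at least $n-k-q(t-1)\ge q$ survivors have not yet been returned. Every read thus returns $q$ new records. So $s_\tau=qT$ for all $\tau\in\mathcal T_k$, and equality holds. □

### A.3 SEARCH AND CERTIFICATE COSTS

**Proof of Proposition 1.** (a) Visit the deletions of size at most $k$ in order of size. Query a deletion only if Eq. 1 places it in no class already seen. Stop at the first success, and report that there is no repair within the limit if none occurs. This procedure is correct because labels are constant on classes. Every query reveals a new member of $\mathcal T_k$, so there are at most $|\mathcal T_k|$ queries. The first visited member of a class is its minimum representative, so only representatives are queried.

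Conversely, run any correct deterministic algorithm with every trace labeled as a failure. Suppose it stops without querying the class of some $\tau\in\mathcal T_k$. It then behaves identically when $\tau$ alone succeeds, and wrongly reports that there is no repair of size at most $k$.

(b) The traces of deletions smaller than $k$ are precisely those in $\mathcal T_{k-1}$, which proves the criterion. Their failure labels and the success label of the given repair therefore form a certificate. None can be omitted, since flipping that label alone would make the certified claim false. □
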